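# Sharp bounds on the count information needed for the infinite-server queue with marked MAP arrivals and catastrophes

Claude

*Autonomous unpublished manuscript*

An infinite-server queue with semi-Markov catastrophes and a stationary Markovian arrival process (MAP) with at most $m\ge2$ phases is considered. The least number of consecutive intervals whose joint counts always determine the arrival process is found exactly. It is $\lfloor 2m/3\rfloor$ for a MAP, $\lceil 2m/3\rceil$ for a marked MAP with single arrivals, and $m$ when batches are allowed. For one type of customer, the queue-size distribution alone needs equally many intervals, for every finite-mean service law whose tail takes at least that many positive values between catastrophes. In particular, no formula built from shorter products of matrix exponentials gives the queue-size distribution of every $MAP|M|\infty$ model with $m$ phases. When batch sizes and the service law are unrestricted, the best worst-case total variation error from $k$ intervals is $1$ for $k<m$ and $0$ for $k\ge m$. The smallest stationary non-Poisson MAP with independent Poisson counts in any $k$ consecutive intervals has exactly $3k+2$ phases.

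**Key words:** marked MAP, infinite-server queue, catastrophe, counting process, quasi-Poisson process, lower bound

## Introduction

Markovian arrival processes and their marked version, the MMAP [1], are standard traffic models. They are often fitted to the numbers of arrivals in time windows [2]. Infinite-server queues with such input were analysed by matrix differential equations in [3,4].

Kerobyan, Covington, Kerobyan and Enakoutsa [5] add resource vectors, a semi-Markov environment and catastrophes. Their Theorem 3 expresses the probability generating function (PGF) between catastrophes by one matrix exponential. For single arrivals of one type with service tail $\bar B$, it gives for the queue size at time $t$ the PGF

$$\pi\exp\Big\{t(D_0+D_1)+(z-1)D_1\int_0^t\bar B(y)\,dy\Big\}e. \tag{1}$$

Integrating inside the exponential is justified when $D_0$ and $D_1$ commute. In general the solution is a time-ordered product. If (1) were valid, the queue would depend on the input only through the counts in one interval. This suggests the question of how far (1) can be repaired by using a product of $k$ exponentials or, more generally, any function of the joint count distributions in $k$ consecutive intervals.

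The closest earlier result is due to Andersen, Neuts and Nielsen [6]. A stationary MAP and its time reversal have the same one-interval counts, but can behave differently in a queue. In the other direction, realization theory shows that $2m$ intervals determine a process with $m$ phases; see [7, Section 2] for the algebraic statement and [8] for identifiability of Markov-modulated streams. Sontag, Wang and Megretski [7] show that generic bilinear systems are identified by inputs with two constant pieces, but not by constant inputs. These results leave the worst-case number of intervals between $2$ and $2m$. Non-Poisson processes that imitate Poisson counts, in one or in $k$ consecutive intervals, were constructed by Moran, Szász and Oakes [9–11]. To our knowledge, the number of phases that such an imitation requires has not been determined.

In this paper both numbers are found exactly. Theorem 1 gives the upper bounds, and Theorems 2 and 3 give matching examples. Theorem 4 shows that, for one type of customer, a single pair of examples serves for every catastrophe law and every finite-mean service law, except when the queue is trivially a thinning of $k$ counts. Theorem 5 treats quasi-Poisson MAPs. Theorem 6 shows that, for batch arrivals below the threshold, no nontrivial uniform approximation is possible.

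The upper bounds refine the increasing-subspace argument of realization theory by the standard description of spaces of rank-one maps. The examples encode products of commutators. They are made stochastic by perturbing a uniform matrix, a device that goes back to Turakainen [12].

## 1. Model Description

Customers of $K$ types arrive according to an MMAP with $m\times m$ matrices $\{D_0,D_h,\ h\in C^0\}$, where $C^0$ is a finite set of batch vectors. We call $m$ the order and put

$$D(z)=D_0+\sum_{h\in C^0}z^hD_h .$$

The generator $D(\mathbf 1)$ is irreducible, $\pi$ is its stationary vector, and $e$ is the column of ones. **All arrival processes in this paper are stationary**, that is, the phase has distribution $\pi$. We consider three classes.

| Class | Arrivals | $\kappa(m)$ |
|---|---|---|
| (a) | one type, single arrivals | $\lfloor 2m/3\rfloor$ |
| (b) | $K\ge2$ types, single arrivals | $\lceil 2m/3\rceil$ |
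| (c) | one type, batch arrivals | $m$ |

Service times are positive, mutually independent and independent of the arrivals, and they have finite means. The probability that a type $i$ service time exceeds $y$ is $\bar B_i(y)$. The index is dropped when $K=1$.

Every transition of an independent semi-Markov process removes all customers. The arrival and service parameters are the same in all states of this environment. Let $T$ be the time elapsed, at the moment of observation, since the last catastrophe or since the empty start. We use only that $T$ takes values in $(0,\infty]$ and is independent of arrivals and services. This covers the transient and stationary regimes, with or without catastrophes. The queue-size vector $Q$ counts the customers who arrived during the last $T$ time units and are still in service.

In classes (a) and (c), let $\ell(t)$ be the number of distinct positive values of $\bar B$ on $(0,t)$, and put

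$$\ell=\operatorname{ess\,sup}\ell(T)\in\{1,2,\dots,\infty\}.$$

Thus $\ell=1$ for deterministic service and $\ell=\infty$ for exponential service.

In statements about the queue in class (b), we assume that $\bar B_1,\bar B_2>0$ and that $\bar B_2/\bar B_1$ is strictly decreasing, and we put $\ell(t)=\ell=\infty$. Exponential services with rates $\mu_1<\mu_2$ are an example.

## 2. The counting process

Let $k\ge1$. Two arrival processes are called **$k$-equivalent** if their count vectors in $k$ consecutive intervals have the same joint distribution, for all interval lengths $t_1,\dots,t_k\ge0$. The joint PGF of these counts is

$$\pi e^{t_1D(z_1)}\cdots e^{t_kD(z_k)}e. \tag{2}$$

A **change** in a sequence $x_1,\dots,x_n$ is an index $j$ with $x_j\ne x_{j+1}$. Expanding (2) in $t_1,\dots,t_k$ shows that two processes are $k$-equivalent if and only if the numbers

$$\varphi(x_1,\dots,x_n)=\pi D(x_1)\cdots D(x_n)e \tag{3}$$

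agree on all sequences with at most $k-1$ changes. The same criterion holds with $I+D$ in place of $D$, since this multiplies (2) by a scalar. Processes that are $k$-equivalent for every $k$ have the same law.

**Lemma.** Let $L(x)$ be a real $N\times N$ matrix depending polynomially on $x\in\mathbb R^K$, let $a$ be a row and $b$ a column. Suppose that $aL(x_1)\cdots L(x_n)b$ vanishes on all sequences with at most $k-1$ changes, including the empty one, but not on all sequences. Then $N\ge2k+2$. If $L$ is affine in $x$, then $N\ge3k+1$.

**Proof.** Define

$$V_0=\mathbb Rb,\qquad H_j(x)=\sum_{i\ge0}L(x)^iV_{j-1},\qquad V_j=\sum_xH_j(x).$$

The spaces $V_j$ increase, $\dim V_0=1$, and the nonzero row $a$ vanishes on $V_k$.

None of $V_0,\dots,V_k$ is invariant under all $L(x)$. Otherwise it would contain every vector $L(x_1)\cdots L(x_n)b$, and all products would vanish. Invariance is a polynomial condition on $x$, so there is a dense set $U$ such that, for $x\in U$, none of these spaces is invariant under $L(x)$. Since $H_j(x)$ is invariant under $L(x)$,

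$$V_{j-1}\subsetneq H_j(x)\subsetneq V_j,\qquad x\in U,\quad 1\le j\le k. \tag{4}$$

Each step therefore adds at least two dimensions, and $N\ge1+2k+1$.

Now let $L$ be affine, and suppose that $\dim V_j/V_{j-1}=2$ for some $2\le j\le k$. Let $R(x):V_{j-1}\to V_j/V_{j-1}$ be the map induced by $L(x)$. For $x\in U$ it is nonzero, and by (4) its image is the line $H_j(x)/V_{j-1}$. By continuity, $R(x)$ has rank at most one for every $x$.

These lines are not all equal. Otherwise one hyperplane of $V_j$ would contain all spaces $L(x)^iV_{j-1}$ for $x\in U$, hence for all $x$, although these spaces span $V_j$.

Take $x,y\in U$ with different images. Since $R(x)+R(y)=2R((x+y)/2)$ has rank at most one, $R(x)$ and $R(y)$ have the same kernel $Y$, a hyperplane of $V_{j-1}$. At any other point of $U$ the image differs from at least one of these two images, so the kernel is again $Y$.

The space $H_{j-1}(x)$ lies in $V_{j-1}$ and is invariant under $L(x)$, so it lies in $\ker R(x)$. Thus $L(x)^iV_{j-2}\subset Y$ for all $i$ and all $x\in U$, and by continuity for all $x$. This gives $V_{j-1}\subset Y$, a contradiction.

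Hence the steps $j=2,\dots,k$ add at least three dimensions each, and $N\ge1+2+3(k-1)+1=3k+1$. ∎

**Theorem 1.** Two $k$-equivalent processes of orders $m$ and $m'$ have the same law in each of the following cases:

1. they belong to class (a), and $m+m'\le3k+2$;
2. they belong to class (b), and $m+m'\le3k$;
3. they are arbitrary MMAPs, and $m+m'\le2k+1$.

In particular, in each class, $k$-equivalent processes of order at most $m$ have the same law when $k\ge\kappa(m)$.

**Proof.** In cases 2 and 3, apply the Lemma to $L(z)=D(z)\oplus D'(z)$, with $a=(\pi,-\pi')$ and $b$ the column of ones. In case 2 this matrix is affine.

In case 1, stationarity saves two more dimensions. Put $u=z-1$ and use a basis consisting of $e$ and a basis of $\ker\pi$. Since $\pi D(1)=0$ and $D(1)e=0$, the matrix $D(z)$ becomes

$$\begin{pmatrix}\lambda u&ua\\ ub&L(u)\end{pmatrix},$$

where $\lambda=\pi D_1e$ and $L$ is affine of size $m-1$. The number (3), written in the variables $u_j$, is the upper left entry of the product. Put $\psi(u_1,\dots,u_n)=aL(u_1)\cdots L(u_n)b$. Splitting the product at its first return to the first coordinate gives

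$$\varphi(u_1,\dots,u_n)=\lambda u_1\varphi(u_2,\dots,u_n)+\sum_{j=2}^nu_1u_j\,\psi(u_2,\dots,u_{j-1})\,\varphi(u_{j+1},\dots,u_n). \tag{5}$$

The two processes have the same $\lambda$. We show by induction on length that $\psi=\psi'$ on sequences with at most $k-1$ changes. By continuity we may assume that all entries are nonzero. Extend such a sequence $u_2,\dots,u_{n-1}$ by $u_1=u_2$ and $u_n=u_{n-1}$; for the empty sequence take $u_1=u_2=1$. No change is added. In (5), the left side and all terms except $j=n$ then agree for the two processes, so that term agrees too.

The Lemma applied to $L\oplus L'$, of size $m+m'-2\le3k$, gives $\psi=\psi'$ on all sequences. By (5), $\varphi=\varphi'$ on all sequences. ∎

## 3. Arrival processes with equal counts

Write $k=2r$ or $k=2r+1$. We construct processes $\mathcal A_\theta$, $\theta=0,1,\dots,q$. In classes (a) and (b) we take $q=1$. In class (c) any $q\ge1$ is allowed.

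The construction uses a directed graph. Each node has a size, an entry row and an exit column, depending on a variable $u$.

| Node | Size | Entry | Exit | $\text{entry}(u)\,\text{exit}(u')$ |
|---|---|---|---|---|
| plain | 1 | $1$ | $1$ | $1$ |
| gate | 2 | $(1,u)$ | $(u,-1)^{\mathsf T}$ | $u'-u$ |
| end | 1 | $u^{q-\theta}$ | $u^{\theta}$ | $u^{q-\theta}(u')^{\theta}$ |

There is also a root of size one. Its entry and exit equal $u$ in classes (a) and (c), and $1$ in class (b). Arrange the nodes in a line, with arcs in both directions between neighbours:

- (a) the root, a plain node, and then $r$ pairs (gate, plain);
- (b) the root, and then $r$ pairs (gate, plain);
- (c) the root, and then $r$ gates.

If $k=2r+1$, append an end node to the line. If $k=2r$, put a loop at its last node.

Let $W(u)$ be the block matrix whose block on an arc $v\to w$ is $\text{exit}_v(u)\,\text{entry}_w(u)$. The block on the loop is multiplied by $\theta$, and blocks without an arc are zero. The size of $W$ in the three classes is, respectively,

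$$m_k=\lfloor3k/2\rfloor+2,\qquad m_k=\lfloor3k/2\rfloor+1,\qquad m_k=k+1. \tag{6}$$

In each class, $k<\kappa(m)$ is equivalent to $m_k\le m$.

In classes (a) and (b), every arc touches a node with constant entry and exit, so $W$ is affine. In class (c) its degree is at most $q+1$. Put

$$\widehat W(z)=W(z-1)\ \text{ in (a) and (c)},\qquad \widehat W(z)=(z_1-1)\,W\Big(\frac{z_2-1}{z_1-1}\Big)\ \text{ in (b)}.$$

The second expression is an affine polynomial in $z$. In the three classes, let $p(z)$ be the arithmetic mean of the monomials $1,z$, of $1,z_1,\dots,z_K$, and of $1,z,\dots,z^{q+1}$, respectively.

Take the root as the first coordinate, and let $E$ be the projection on it. Let $\pi$ be uniform. Choose an invertible matrix $S$ whose first column is $e$ and whose other columns lie in $\ker\pi$. Then $SES^{-1}=e\pi$. Define $\mathcal A_\theta$ by

$$P(z)=\sum_hP_hz^h=S\big[p(z)E+\varepsilon\widehat W(z)\big]S^{-1},\qquad D(z)=P(z)-I. \tag{7}$$

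**Theorem 2.** For small $\varepsilon>0$, formula (7) defines stationary processes $\mathcal A_0,\dots,\mathcal A_q$ of order $m_k$ in the given class. They are $k$-equivalent.

**Proof.** For each monomial of $p$, the matrix $P_h$ is a positive multiple of $e\pi$ plus $O(\varepsilon)$, so its entries are positive. No other monomials occur. The root row and root column of $\widehat W(\mathbf 1)$ vanish, which gives $P(\mathbf 1)e=e$ and $\pi P(\mathbf 1)=\pi$. Thus (7) is a stationary MMAP. At the epochs of a unit-rate Poisson process, the phase moves and a possibly empty batch $h$ arrives, with joint probabilities $P_h$.

Let $x_1,\dots,x_n$ be values of $z$, and let $u_1,\dots,u_n$ be the corresponding arguments of $W$. In class (b) we may assume $x_{j1}\ne1$, by continuity. The number $\pi P(x_1)\cdots P(x_n)e$ is the root entry of the product of the bracketed matrices in (7). It is a sum over walks of $n$ steps from the root to the root, and the weight of a walk is the product of the following factors.

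- A pause at the root at step $j$ contributes $p(x_j)$.
- A move along an arc at step $j$ contributes $\varepsilon$, or $\varepsilon(x_{j1}-1)$ in class (b). A move along the loop contributes a further $\theta$.
- In classes (a) and (c), a move into or out of the root at step $j$ contributes a further $u_j$.
- A visit to a node other than the root, between steps $j$ and $j+1$, contributes $\text{entry}(u_j)\,\text{exit}(u_{j+1})$.

A visit to a gate contributes $u_{j+1}-u_j$. In a walk of nonzero weight, every such visit therefore needs its own change. Suppose that the sequence has at most $k-1$ changes.

If $k=2r$, a walk using the loop visits each gate both before and after that step. It makes at least $k$ gate visits, so its weight is zero.

If $k=2r+1$, a walk reaching the end node makes at least $k-1$ gate visits. Either one of them contributes zero, or they use up all the changes. In the second case every visit to the end node has $u_j=u_{j+1}$ and contributes $u_j^q$.

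In both cases no weight depends on $\theta$, which proves $k$-equivalence. ∎

## 4. Model Analysis

Consider the model without catastrophes, with input $\mathcal A_\theta$, started empty. Let $F_\theta(t)=\mathbb E\,2^{|Q|}$, where $|Q|$ is the total number of customers at time $t$. The value $t=\infty$ means the steady state.

A later arrival is at least as likely to be still in service as an earlier one. This gives all gate factors the same sign, so no cancellation can occur.

**Theorem 3.** The functions $F_\theta$ are bounded, and $F_0(t)\le\dots\le F_q(t)$ for $0<t\le\infty$. All these inequalities are strict if $\ell(t)>k$.

**Proof.** Let $t<\infty$. A type $i$ customer arriving at time $s$ contributes to $2^{|Q|}$ an independent factor with mean $x_i(s)=1+\bar B_i(t-s)$. Conditioning on the Poisson epochs gives

$$F_\theta(t)=e^{-t}\sum_{n\ge0}\ \int\limits_{0<s_1<\dots<s_n<t}\pi P(x(s_1))\cdots P(x(s_n))e\;ds. \tag{8}$$

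The row sums of $P(x(s))$ are at most $1+C\sum_i\bar B_i(t-s)$, with a constant $C$. Hence $F_\theta(t)\le\exp\{C\sum_i\int_0^\infty\bar B_i\}$.

Expand (8) into walks. The argument of $W$ at time $s$ is $u(s)=\bar B(t-s)$, or $u(s)=\bar B_2(t-s)/\bar B_1(t-s)$ in class (b). It is nonnegative and nondecreasing in $s$. Therefore every factor of every walk is nonnegative. The factors that depend on $\theta$ are $\theta$ and $u_j^{q-\theta}u_{j+1}^\theta$, and both are nondecreasing in $\theta$. This proves the weak inequalities.

Suppose that $\ell(t)>k$. Since service tails are right-continuous, there are intervals $I_0<\dots<I_k$ of positive length in $(0,t)$ on which $u>0$, with every value of $u$ on one interval smaller than every value on the next.

Take the walk that goes directly to the far end of the line, uses the loop or visits the end node once, and returns directly. It makes exactly $k$ visits to gates or to the end node. These visits split its steps into $k+1$ nonempty consecutive groups. Place the times of these groups in $I_0,\dots,I_k$. On this set of positive measure the weight of the walk is strictly increasing in $\theta$. This proves strictness for finite $t$.

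Finally, let $t'<t$. In the expansion of $F_{\theta+1}(t)-F_\theta(t)$, keep only the walks that pause at all epochs before $t-t'$. Their total is

$$\exp\Big\{\int_0^{t-t'}\big(p(x(s))-1\big)ds\Big\}\big(F_{\theta+1}(t')-F_\theta(t')\big).$$

Since $p(x(s))\ge1$, the difference $F_{\theta+1}-F_\theta$ is nondecreasing. The case $t=\infty$ now follows by monotone convergence. ∎

**Corollary.** Let $m\ge2$. In each class, the least $k$ for which $k$-equivalence implies equality in law, among processes of order at most $m$, is exactly $\kappa(m)$. In class (c) this remains true if batches have size at most two.

**Proof.** Theorem 1 gives sufficiency. If $k<\kappa(m)$, take $q=1$. By Theorem 2, $\mathcal A_0$ and $\mathcal A_1$ are $k$-equivalent and have order $m_k\le m$. By Theorem 3 with exponential services, their laws differ. ∎

## 5. The model with catastrophes

**Theorem 4.** Fix $m,k\ge1$, one of the three classes, service laws as in Section 1, and the law of $T$. The count distributions in $k$ consecutive intervals determine the distribution of $Q$, among all processes of the class of order at most $m$, if and only if

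$$k\ge\min\{\ell,\kappa(m)\}.$$

When the condition fails, a pair of processes showing this can be chosen independently of the service laws and of $T$.

**Proof.** If $k\ge\kappa(m)$, the law of the input is determined by Theorem 1.

If $k\ge\ell$, then given $T$, the positive values of $\bar B$ on $(0,T)$ are taken on at most $k$ consecutive bounded intervals of constancy. Thus $Q$ is a sum of binomial thinnings of the counts in at most $k$ consecutive intervals.

Otherwise $m_k\le m$ and $\mathbb P(\ell(T)>k)>0$. The processes $\mathcal A_0,\mathcal A_1$ are $k$-equivalent, while Theorem 3 gives $\mathbb EF_0(T)<\mathbb EF_1(T)<\infty$. These are the two values of $\mathbb E\,2^{|Q|}$. ∎

**Corollary.** Let $k<\min\{\ell,\lfloor2m/3\rfloor\}$. For MAPs of order at most $m$, the PGF of $Q$ is not a function of the service law, the law of $T$ and the whole family of numbers

$$\pi e^{\alpha_1D_0+\beta_1D_1}\cdots e^{\alpha_kD_0+\beta_kD_1}e,\qquad \alpha_j,\beta_j\in\mathbb C .$$

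**Proof.** These numbers are entire in $(\alpha,\beta)$ and have the form (2) when $0<\beta_j<\alpha_j$. They therefore agree for $k$-equivalent MAPs. ∎

Thus (1) cannot be repaired by sums, integrals or nonlinear combinations of such products. For exponential service, at least $\lfloor2m/3\rfloor$ factors are necessary.

**Theorem 5.** The least order of a MAP that is $k$-equivalent to a Poisson process without being Poisson is $3k+2$. One such MAP has the following property for all service laws and all $T$: its queue size has the same distribution as under the Poisson input if and only if $\ell\le k$.

**Proof.** Case 1 of Theorem 1, with $m'=1$, excludes orders up to $3k+1$.

For the example, take the root of class (a), a plain node, and $k$ pairs (gate, plain). Join them in this order into a cycle traversed in one direction. The matrix $W$ is affine of size $3k+2$. Use (7) with $p(z)=(1+z)/2$ and $\widehat W(z)=\theta W(z-1)$, where $\theta\in\{0,1\}$. As in Theorem 2, this is a stationary MAP. For $\theta=0$ it is Poisson with rate $1/2$.

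Every excursion from the root visits $k$ gates, so it has weight zero on sequences with at most $k-1$ changes. The two processes are therefore $k$-equivalent, and their queue sizes agree in law if $\ell\le k$.

In (8) all walks again have nonnegative weights. If $\ell(t)>k$, place the $k+1$ groups of steps of one excursion in $I_0,\dots,I_k$. This gives a positive contribution for $\theta=1$ only. As in Theorems 3 and 4, $\mathbb EF_0(T)<\mathbb EF_1(T)$ whenever $\ell>k$. In particular, the second process is not Poisson. ∎

## 6. Performance measures of the model

For the MAP of Theorem 5, the first discrepancy from Poisson input is explicit. In the analogue of (8) for $\mathbb Ez^Q$, every excursion carries the factor $(z-1)^{k+2}$. So the factorial moments of $Q$ up to order $k+1$ have their Poisson-input values. The excess $\Delta$ in the next factorial moment comes from one excursion, with pauses of weight $p(1)=1$ outside it. In terms of the ages $0<y_0<\dots<y_{2k+1}$ of its steps,

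$$\Delta=(k+2)!\,\varepsilon^{2k+2}\int \mathbb P(T>y_{2k+1})\,e^{y_0-y_{2k+1}}\bar B(y_0)\bar B(y_{2k+1})\prod_{j=1}^k\big[\bar B(y_{2j-1})-\bar B(y_{2j})\big]dy .$$

For exponential service of rate $\mu$ and Poisson catastrophes of rate $\nu$ in steady state, integration over the successive gaps gives

$$\Delta=\frac{(k+2)!\,\varepsilon^{2k+2}\mu^k\rho_1\rho_{k+1}}{(\nu+(k+2)\mu)\,(\rho_1\cdots\rho_{k+1})^3},\qquad\rho_j=1+\nu+j\mu. \tag{9}$$

**Remark.** Take $k=1$, $\varepsilon=1/10$ and $S=(e,\,e_2-e_1,\dots,e_5-e_1)$, where $e_j$ are the coordinate vectors. The MAP of Theorem 5 is then

$$D_0=\frac1{50}\begin{pmatrix}-45&0&0&10&15\\6&-49&11&1&6\\7&2&-43&7&2\\7&2&7&-43&2\\5&0&5&5&-45\end{pmatrix},\qquad D_1=\frac1{50}\begin{pmatrix}5&10&5&0&0\\3&8&3&8&3\\3&8&3&3&8\\4&9&4&4&4\\5&10&5&5&5\end{pmatrix}.$$

Its count in any interval of length $t$ is Poisson with mean $t/2$. Formula (1) therefore predicts the Poisson-input queue, and (9) shows that this is false.

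The discrepancy (9) is small. With batches, the error can be as large as possible without any increase in the order. A **$k$-rule** assigns a probability distribution on the nonnegative integers to each service law and each family of $k$-interval count distributions. Its error is the total variation distance from the true distribution of $Q$.

**Theorem 6.** Fix $m,k\ge1$ and the law of $T$. Consider the supremum of the error over all service laws and all processes in class (c) of order at most $m$. If $k\ge m$, some $k$-rule makes this supremum $0$. If $k<m$, it equals $1$ for every $k$-rule.

**Proof.** The first statement follows from Theorem 1. Let $k<m$, and fix $q\ge1$ and $\eta>0$.

Let $(\xi_j)$ be the successive batch sizes of $\mathcal A_\theta$, including the empty batches. This stationary sequence is a function of an irreducible finite Markov chain, so it is ergodic. It is independent of the Poisson epochs, so by Theorem 3 its laws for different $\theta$ are distinct. By the ergodic theorem for word frequencies, there are $n$ and disjoint sets $A_\theta\subset\{0,\dots,q+1\}^n$ such that

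$$\mathbb P_\theta\big((\xi_1,\dots,\xi_n)\in A_\theta\big)>1-\eta .$$

Give the epochs rate $\omega$, and replace each batch size $\xi$ by $\Lambda(1+\xi)$, where $\Lambda$ is a positive integer. The new processes have

$$D(z)=\omega\big(z^\Lambda P(z^\Lambda)-I\big).$$

They still have order $k+1\le m$, and by the criterion of Section 2 they are still $k$-equivalent. Make the following choices in turn.

1. Choose $\tau>0$ with $\mathbb P(T>\tau)>1-\eta$.
2. Choose $\omega$ so that the last $\tau$ time units contain at least $n$ epochs with probability above $1-\eta$.
3. Divide the ages $[0,\tau)$ into $J$ equal slots, so short that with probability above $1-\eta$ no slot contains two epochs.
4. Choose $1=g_1>\dots>g_J>0$ linearly independent over the rationals. Put $\bar B=g_j$ on slot $j$, and $\bar B=0$ from $\tau$ on.

Let $\Lambda X_j$ be the number of arrivals in slot $j$. On the three events above, the vector $X$ lies in the finite set $\{0,\dots,q+2\}^J$ and determines the last $n$ values of $\xi$. Conditionally on $T$ and the arrivals, $Q/\Lambda$ then has mean $\sum_jg_jX_j$ and variance at most $(q+2)J/\Lambda$.

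These means are distinct for distinct $X$ and do not depend on $\Lambda$. For large $\Lambda$, Chebyshev's inequality shows that rounding $Q/\Lambda$ to the nearest mean recovers $X$ with conditional probability above $1-\eta$. Hence there are disjoint sets of integers $C_0,\dots,C_q$ with

$$\mathbb P_\theta(Q\in C_\theta)>1-5\eta. \tag{10}$$

A $k$-rule gives the same distribution for all $\theta$. This distribution puts mass at most $1/(q+1)$ on one of the sets $C_\theta$, so the error for that $\theta$ is at least $1-5\eta-1/(q+1)$. Let $\eta\to0$ and $q\to\infty$. ∎

Batches are not needed if the order is unrestricted.

**Corollary.** For every $k$ and every law of $T$, each $k$-rule has supremum error $1$ over all service laws and all stationary Markov-modulated Poisson processes of finite order.

**Proof.** Use the sequences $(\xi_j)$ constructed for $2k+1$ in place of $k$, with the choices of the preceding proof. Take an independent stationary clock whose cycles consist of an exponential idle period of rate $\omega$ and an Erlang active period with $M$ stages and mean $\delta$. In the active period of cycle $j$, let single customers arrive at Poisson rate $\Lambda(1+\xi_j)/\delta$. This is a stationary Markov-modulated Poisson process.

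Given the clock, the integrated rates in $k$ consecutive intervals are linear functions of the sums of $\xi_j$ over at most $2k+1$ consecutive blocks. These blocks are the cycles containing the endpoints and the groups of cycles between them. The joint PGF of the sums has the form $\pi P(z_1)^{n_1}\cdots P(z_{2k+1})^{n_{2k+1}}e$, which does not depend on $\theta$. The processes are therefore $k$-equivalent.

As $\delta\to0$ and $M\to\infty$, the slot counts converge in law to those of the preceding proof with Poisson batch sizes of mean $\Lambda(1+\xi_j)$. In that limit $Q/\Lambda$ has the same conditional mean and obeys the same variance bound, so (10) holds. Since the slot counts are discrete, the convergence is in total variation. Thus (10) also holds for small $\delta$ and large $M$, and the proof ends as before. ∎

## Conclusion

For stationary input with at most $m\ge2$ phases, exactly $\lfloor2m/3\rfloor$, $\lceil2m/3\rceil$ or $m$ consecutive intervals of counts are needed in the worst case, for single, marked and batch arrivals respectively. For one type of customer, the queue size under catastrophes needs the minimum of this number and the number $\ell$ of positive levels of the service tail. So no fixed number of matrix exponentials can replace the single exponential in (1) for all MAPs.

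The upper bounds are uniqueness statements and do not provide a closed form for the PGF. The lower bounds concern the worst case and make no claim about generic processes. The exact threshold within the subclass of Markov-modulated Poisson processes remains to be found.
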